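# Bounding the Advantage Squares the Critic's Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Kullback–Leibler (KL) regularization is valued in Reinforcement Learning because it averages the errors of the critic. The proofs of this property need the log-policy term to enter the critic's target linearly, whereas working implementations bound that term. In this study, we prove that error averaging survives the bounding in every discounted MDP, and that the bounding improves the order of the performance loss. Suppose that the critic is unbiased, that its errors are at most a fraction $\eta$ of the size of its target, and that $x=\eta/(1-\gamma)$ is small. The worst-case normalized loss of Mirror Descent Value Iteration is then $\Omega(x)$, however its KL and entropy coefficients are tuned. Clipping the log-policy term reduces the loss to $\tilde O(x^2)$, and every monotone nonexpansive bounding function has loss $\Omega(x^2)$. A concave bounding function that departs from the identity at order $p>1$ has optimal loss $\tilde\Theta(x^{2p/(p+1)})$, which is $x^{3/2}$ for $\tanh$. We also separate bounded from unbounded updates in changing MDPs with errors of fixed size.

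## 1 INTRODUCTION

Value-based and actor-critic methods in reinforcement learning (RL) fit a critic to a bootstrapped target many times over. Each fit is inexact, and the quality of the resulting policy depends on how the errors combine.

Mirror Descent Value Iteration (MDVI) regularizes its updates with KL divergence and entropy, which lets errors from different iterations cancel (Geist et al., 2019; Vieillard et al., 2020a). It is implemented by adding a scaled log-policy to the target, but Munchausen DQN clips this term for numerical reasons (Vieillard et al., 2020b). Iwaki (2025) found that an actor-critic version performs poorly unless the term is bounded, and hypothesized that the unbounded term grows until it hides the reward. That work introduced Bounded Advantage Learning (BAL), analyzed it in the absence of critic errors, and left the optimal design of the bounding function open.

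Three questions arise. Does a bounded update still average errors? Can it be provably better than every unbounded one? Which bounding function is best? In this study, we answer all three. When the errors scale with the target, as Iwaki's hypothesis suggests, unbounded KL regularization does not improve the order of the loss at all. Clipping squares the loss, and this is optimal up to a logarithm.

**Related Works.** Error averaging was proved for Dynamic Policy Programming (Azar et al., 2012), Conservative Value Iteration (Kozuno et al., 2019) and MDVI (Vieillard et al., 2020a). Kozuno et al. (2022) derived minimax sample complexity from it. These arguments write the iterate, up to a function of the state, as a fixed linear combination of past action values. That representation fails once the advantage is bounded.

Nonlinear relatives of Advantage Learning (Baird, 1999) were studied by Bellemare et al. (2016), who asked which gap-increasing operator should be preferred, and by Lu et al. (2018). Their guarantees are asymptotic. The finite-time bounds of Zhang et al. (2022) and Iwaki (2025) omit the critic's errors. Huang et al. (2026) clip the increments of policy mirror descent, while BAL clips the accumulated log-policy.

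Losses of higher order than the critic's error are known under action-gap or curvature assumptions on the MDP (Farahmand, 2011; Duan and Wainwright, 2024). We make no such assumption.

For a single decision, the value of saturating an accumulated score is classical. It underlies CUSUM (Page, 1954) and finite-memory testing (Hellman and Cover, 1970), and it is close to fixed share (Herbster and Warmuth, 1998). Linear smoothers are also known to be suboptimal for signals with jumps (Baby and Wang, 2019). Our task is to control many saturated scores that feed one another through bootstrapping. In doing so, we use non-stationary policies, as do Scherrer and Lesner (2012) and Kozuno et al. (2022).

**Contributions.** (1) We prove a pathwise error-averaging bound for a broad class of nonlinear gap-increasing updates (Theorem 1). (2) We show that clipping turns a loss of order $x$ into one of order $x^2$, with a lower bound that matches in both the precision and the horizon (Theorem 2). (3) We determine how the shape of the bounding function sets the exponent (Theorem 3). (4) For an MDP that passes through $L$ phases in $K$ iterations, we show that clipping has regret $\tilde O(\sqrt{LK})$, against $\Omega(L^{1/3}K^{2/3})$ for MDVI (Theorem 4).

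## 2 PRELIMINARY

**MDP and Notation.** We consider finite Markov Decision Processes (MDPs) with at most $N$ state-action pairs, where $N\ge7$. Action sets may depend on the state. The transition kernel is $P$, the reward satisfies $|R|\le1$, the discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

We write $\langle\pi,Q\rangle(s)=\sum_a\pi(a|s)Q(s,a)$ and $\mathcal T_\pi V=\langle\pi,R+\gamma PV\rangle$. The unregularized value of a policy $\pi$ is $V^\pi$, and the optimal value is $V^*$. Norms are supremum norms and inequalities between vectors are pointwise. The symbols $\lesssim$ and $\gtrsim$ hide universal constants unless stated otherwise.

**MDVI and Bounded Advantage Learning.** For a temperature $\alpha>0$, let $(\mathbb L^\alpha\Psi)(s)=\alpha\log\sum_a\exp(\Psi(s,a)/\alpha)$. Given a critic $\Psi_k$, put
$$V_k=\mathbb L^\alpha\Psi_k,\qquad D_k=V_k-\Psi_k\ge0,\qquad \pi_k=\exp(-D_k/\alpha).$$
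Thus $-D_k=\alpha\log\pi_k$ is the soft advantage. For $\alpha=0$, $V_k$ is the maximum of $\Psi_k$ and $\pi_k$ is uniform over the maximizers.

BAL, with coefficient $\beta\in[0,1]$ and bounding functions $f,g$, is the recursion
$$\Psi_{k+1}=R+\beta f(-D_k)+\gamma P\langle\pi_k,\Psi_k-g(-D_k)\rangle+\epsilon_{k+1},$$
where $\epsilon_{k+1}$ is the critic's error. We take $g=\mathrm{Id}$ and write $\varphi(z)=-\beta f(-z)$, which gives
$$\Psi_{k+1}=y_k+\epsilon_{k+1},\qquad y_k=R+\gamma PV_k-\varphi(D_k).\tag{1}$$
Our lower bounds hold for every $g$ with $g(0)=0$.

We call $\varphi:[0,\infty)\to[0,\infty)$ *admissible* if $\varphi(0)=0$, it is nondecreasing and 1-Lipschitz, and it is either bounded or linear. The linear choice $\varphi(z)=\beta z$ is MDVI with KL coefficient $\beta\alpha$ and entropy coefficient $(1-\beta)\alpha$ (Vieillard et al., 2020b). It includes hard and soft value iteration ($\beta=0$), Advantage Learning ($\alpha=0$) and Dynamic Policy Programming ($\beta=1$).

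## 3 CRITIC ERRORS THAT SCALE WITH THE TARGET

A critic of limited precision cannot fit a larger target with the same absolute accuracy. We model this as follows.

**Definition.** The errors in (1) are *$\eta$-relative* if each $\epsilon_{k+1}$ has mean zero given the past and $\|\epsilon_{k+1}\|\le\eta\|y_k\|$.

Stochastic rounding of the target to a fixed number of bits with a shared scale is an example. Starting from $\Psi_0=0$, we measure performance by the worst-case normalized long-run loss
$$\mathcal E(\varphi,\alpha)=\sup\ \limsup_{K\to\infty}\frac1{KH}\sum_{k=1}^K\mathbb E\big[V^*(s)-V^{\pi_k}(s)\big].$$
The supremum is over MDPs with the given $\gamma$ and $N$, over $\eta$-relative errors, and over states $s$. Throughout,
$$x=\eta H\in(0,1],\qquad \iota=\log(NH/x).$$

A heuristic shows what to expect. At a state with two actions, the difference of the critic's values behaves like a random walk. Its drift is the true action gap, and its steps have the size $\sigma$ of the errors.

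MDVI averages this walk over $1/(1-\beta)$ steps, so it resolves gaps of size $\sigma\sqrt{1-\beta}$. However, it also multiplies the gaps of clearly bad actions by $1/(1-\beta)$. The target, and hence $\sigma$, grows by that factor, which outweighs the gain.

Clipping at level $c$ with $\beta=1$ instead lets the walk move freely between two walls. It needs about $(c/\sigma)^2$ steps to cross, so gaps of size $\sigma^2/c$ are resolved while the target stays of size $H+c$.

In an MDP, the steps at one state are built from the values of other states, and so depend on when those states were clipped. A separate estimate at each state would lose at every one of the $H$ bootstrapping steps. The next section avoids this loss.

## 4 ANALYSIS

Section 4.1 gives the error-averaging bound. Sections 4.2 and 4.3 apply it to relative errors and match it from below, and Section 4.4 treats changing MDPs. The proofs are in the appendices.

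### 4.1 Error Averaging under Bounding

The first result needs much less structure than (1). Fix an integer $n\ge1$ and numbers $c,\kappa\ge0$, and put $\lambda=1-1/(2n)$. Consider any sequences $\Psi_k,V_k,B_k,\pi_k$, up to time $K$, such that $D_k:=V_k-\Psi_k\ge0$ and
$$\Psi_{k+1}=R+\gamma PV_k-B_k+\epsilon_{k+1},\qquad \min(\lambda D_k,c)\le B_k\le D_k.\tag{2}$$
Assume that $\pi_k(\cdot|s)$ is supported on $\{a:D_k(s,a)\le\kappa\}$. The penalty $B_k$ may depend on the time, the state and the whole history.

For $1\le\ell\le n$, define
$$e_\ell=\max_{\substack{0\le u<m\le K\\ m-u\le\ell}}\Big\|\sum_{k=u+1}^m\epsilon_k\Big\|,\qquad Y_\ell=H(e_\ell+\kappa).$$
Finally, let $\bar V=\max(H,\max_k\|V_k\|)$, $b=\max_k\|B_k\|$ and $\Gamma=Hb+3H^2\bar V$.

**Theorem 1.** *Choose policies $\nu_m$ and a number $Y$ in either of the following ways.*

*(i) $\nu_m$ plays $\pi_m,\pi_{m-1},\dots,\pi_1$ in turn and then acts arbitrarily, and $Y=Y_n$.*

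*(ii) $\nu_m$ is the stationary policy $\pi_m$, and $Y=Y_n+6HY_1$.*

*If $c\ge4Y$, then*
$$\frac1K\sum_{m=1}^K\big(V^*-V^{\nu_m}\big)\le\frac{4Y}{n}+\frac{(2+\log n)(\Gamma+4Y)}{K}.\tag{3}$$
*Moreover, for all integers $J\ge1$ and $Jn\le m\le K$,*
$$\|V^*-V^{\nu_m}\|\le\frac{(2J+2)Y}{n}+\frac{\Gamma}{Jn}.\tag{4}$$

The statement is deterministic and allows any initialization. In case (i) with $\kappa=0$, the leading term of (3) is $4He_n/n$. This is one factor of the horizon times the norm of an *average* of errors, the form known for unbounded MDVI (Vieillard et al., 2020a). The clip may be active at any iteration. Its level only has to dominate $H$ times the partial sums of the errors.

To apply the theorem to a softmax policy, condition the policy on $\{D_k\le\kappa\}$. This removes mass at most $Ne^{-\kappa/\alpha}$ at each state, and so changes the value by at most $2H^2Ne^{-\kappa/\alpha}$.

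The proof places the average of $V_k$ over a window between the values of the policies held at its two ends. The key step concerns an action that was clipped and later becomes greedy. Such an action has gained more than the errors can explain, so it is a true improvement on an earlier policy. For this reason, clipping adds nothing to the error passed on to other states.

### 4.2 Quadratic Error Reduction

**Theorem 2.** *There is a universal constant $a_0>0$ such that the following hold.*

*(a) For MDVI, that is $\varphi(z)=\beta z$, with any $\beta\in[0,1]$ and $\alpha\ge0$,*
$$\mathcal E(\varphi,\alpha)\gtrsim x.$$

*(b) For $\varphi(z)=\min(z,H)$ and any $0\le\alpha\le x/\iota$, if $x^2\iota\le a_0/H^2$, then*
$$\mathcal E(\varphi,\alpha)\lesssim x^2\iota.$$

*(c) For every admissible $\varphi$ and every $\alpha\ge0$, if $x\le1/H$, then*
$$\mathcal E(\varphi,\alpha)\gtrsim x^2.$$

To guarantee a small normalized loss $\varepsilon$, MDVI therefore needs precision $\eta\lesssim\varepsilon/H$. With clipping, a precision of about $\sqrt\varepsilon/H$ suffices. With $\alpha=0$, the update in (b) requires no knowledge of $\eta$.

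The smallness condition in (b) involves $H$ only because the policies are stationary. For the non-stationary policies of Theorem 1(i), the same proof works whenever $x^2\iota\le a_0$. The quadratic order in $\eta$ also holds for every sufficiently late iterate in the supremum norm, at the price of one more factor $H$ (Appendix B).

### 4.3 Design of the Bounding Function

A *profile* is a concave nondecreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(u)\le u$. It has *order* $p\in[1,\infty)$ if $(u-\psi(u))/u^p$ stays between two positive constants as $u\downarrow0$. Let $\mathcal E^*(\psi)$ be the infimum of $\mathcal E(\varphi,\alpha)$ over all $\alpha\ge0$ and all $\varphi(z)=\beta c\,\psi(z/c)$ with $\beta\in[0,1]$ and $c>0$.

**Theorem 3.** *Let $\psi$ be a profile of order $p$, and let all constants depend only on $\psi$. If $p=1$, then $\mathcal E^*(\psi)\gtrsim x$. If $p>1$, there is $a_0>0$ such that, whenever $(x^2\iota)^{(p-1)/(p+1)}\le a_0/H^2$,*
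$$x^{2p/(p+1)}\ \lesssim\ \mathcal E^*(\psi)\ \lesssim\ (x^2\iota)^{p/(p+1)}.$$
*The upper bound is attained with $\beta=1$, $c=H$ and any $0\le\alpha\le x/\iota$.*

| Bounding function | Order $p$ | Best loss, up to logarithms |
|---|---|---|
| none (MDVI) | – | at least $x$ |
| slope below one at the origin | 1 | at least $x$ |
| $u/(1+u)$ | 2 | $x^{4/3}$ |
| $\tanh u$ | 3 | $x^{3/2}$ |
| $\min(u,1)$ | – | $x^2$ (optimal) |

A good bounding function thus has two tasks. It must limit large advantages, so that the target stays small. It must also leave small advantages unchanged, because they store the evidence gathered so far.

### 4.4 Changing MDPs

Bounding also helps when the errors do not scale with the target. Suppose that $(R,P)$ is constant on each of at most $L$ consecutive phases of $\{1,\dots,K\}$, with change times unknown to the algorithm. The update producing $\Psi_k$ uses the MDP of time $k$, and $\Psi_0=0$. The errors have conditional mean zero and satisfy $\|\epsilon_k\|\le1$. Let
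$$\mathrm{Reg}=\max_s\sum_{k=1}^K\mathbb E\big[V^*_{(k)}(s)-V^{\pi_k}_{(k)}(s)\big],$$
where the subscript refers to the MDP of time $k$.

**Theorem 4.** *Let $L\ge2$, and let $K/L$ exceed a universal constant. With $\alpha=0$ and $\varphi(z)=\min(z,c)$, for a suitable $c=c(H,N,K,L)$, every instance has*
$$\mathrm{Reg}\lesssim H^3\sqrt{LK}\,\log^{3/2}(NK).$$
*For MDVI with any $\alpha\ge0$ and $\beta\in[0,1]$, some one-state instance has $\mathrm{Reg}\gtrsim HL^{1/3}K^{2/3}$.*

## 5 CONCLUDING REMARKS

We proved that bounding the log-policy term preserves the error averaging of KL regularization. When the critic's errors scale with its target, averaging improves the order of the loss only if the term is bounded. In that model, hard clipping is an optimal admissible bounding function up to a logarithm, and the cost of a smooth replacement is set by its order of contact with the identity.

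**Limitations.** Theorems 2 and 3 concern unbiased errors measured against a shared scale, and their lower bounds are worst-case over that class. A persistent bias does not average out, and it enters Theorem 1 through $e_n$. Theorems 2–4 assume an exact greedy step and a fixed temperature. They therefore do not predict the ranking in the experiments of Iwaki (2025), where the actor is approximate, the temperature is learned, and profiles of order one performed well. We have not optimized the horizon dependence in Theorem 4.

## References

Azar, M. G., Gómez, V., and Kappen, H. J. (2012). Dynamic policy programming. *JMLR*, 13.

Baby, D. and Wang, Y.-X. (2019). Online forecasting of total-variation-bounded sequences. *NeurIPS*.

Baird, L. C. (1999). *Reinforcement Learning Through Gradient Descent*. PhD thesis, Carnegie Mellon University.

Bellemare, M. G., Ostrovski, G., Guez, A., Thomas, P. S., and Munos, R. (2016). Increasing the action gap: New operators for reinforcement learning. *AAAI*.

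Duan, Y. and Wainwright, M. J. (2024). Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233.

Farahmand, A.-m. (2011). Action-gap phenomenon in reinforcement learning. *NeurIPS*.

Geist, M., Scherrer, B., and Pietquin, O. (2019). A theory of regularized Markov decision processes. *ICML*.

Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Annals of Mathematical Statistics*, 41.

Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*, 32.

Huang, R., Liu, J., and Chen, C. (2026). Towards better training signal: Advantage clipped policy optimization. arXiv:2609.36816.

Iwaki, R. (2025). Mirror descent actor critic via bounded advantage learning. arXiv:2502.03854.

Kingman, J. F. C. (1964). A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society*, 60.

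Kozuno, T., Uchibe, E., and Doya, K. (2019). Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. *AISTATS*.

Kozuno, T., Yang, W., Vieillard, N., et al. (2022). KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211.

Lu, Y., Squillante, M. S., and Wu, C. W. (2018). A general family of robust stochastic operators for reinforcement learning. arXiv:1805.08122.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika*, 41.

Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.

Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R., and Geist, M. (2020a). Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.

Vieillard, N., Pietquin, O., and Geist, M. (2020b). Munchausen reinforcement learning. *NeurIPS*.

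Zhang, Z., Gan, Y., and Tan, X. (2022). Robust action gap increasing with clipped advantage learning. *AAAI*.

## A PROOF OF THEOREM 1

### A.1 Normalization and Notation

Put $M=2H\bar V$, and subtract $\gamma^kM$ from both $\Psi_k$ and $V_k$. This preserves (2), with the same $D_k,B_k,\pi_k$ and $\epsilon_k$. In this appendix $V_k$ denotes the shifted value, while $\bar V$ and $\Gamma$ keep their original values. Define
$$U_0=V_0,\qquad U_m=\mathcal T_{\pi_m}U_{m-1},\qquad Q_k=R+\gamma PV_{k-1}+\epsilon_k.$$

Both $V_k+\gamma^kM$ and $U_k+\gamma^kM$ have norm at most $\bar V$. For $k\ge1$, it follows that $V_k,U_k\ge-\bar V-\gamma M=\bar V-M\ge V_0$. Also $U_0\le\bar V-M\le-H$, which is at most the value of any policy. Hence
$$V_0\le V_k,\qquad V_0\le U_k,\qquad U_m\le V^{\nu_m}\ \text{ in case (i)}.\tag{5}$$

For a sequence $v$, write
$$S_u^m[v]=\sum_{k=u+1}^m v_k,\qquad W_u^m[v]=\sum_{k=u+1}^m\lambda^{m-k}v_k.$$
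Terms with an explicit index are constant in these sums; for example, $S_u^m[V-U_m]=\sum_{k}(V_k-U_m)$. We call $(u,m)$ an *$\ell$-window* if $0\le u<m\le K$ and $m-u\le\ell$. We always have $\ell\le n$.

We use three elementary facts.

* Bernoulli's inequality gives $\lambda^n\ge1/2$.
* $W_u^m[v]$ is a convex combination of the sums $S_j^m[v]$ for $u\le j<m$. The weights are $\lambda^{m-u-1}$ for $j=u$, and $\lambda^{m-j-1}-\lambda^{m-j}$ otherwise. In particular, $\|W_u^m[\epsilon]\|\le e_\ell$ on $\ell$-windows.
* With $w_k=\lambda^{k-m}$, summation by parts gives
$$S_u^m[v]=w_{u+1}W_u^m[v]-\sum_{u<i<m}(w_i-w_{i+1})W_i^m[v].\tag{6}$$
On a window, $w_{u+1}\in[1,2]$, and the coefficients $w_i-w_{i+1}$ are nonnegative with sum $w_{u+1}-1$.

### A.2 Lemmas

Call a time $k$ *saturated* for $(s,a)$ if $B_k(s,a)<\lambda D_k(s,a)$. At such a time, (2) gives $B_k(s,a)\ge c$.

**Lemma 1.** *Fix $(s,a)$ and $0\le u<m\le K$. Then $S_u^m[V-Q]\ge-B_u$. If no time strictly between $u$ and $m$ is saturated, then*
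$$W_u^m[V-Q]\le D_m-\lambda^{m-u-1}B_u.$$

*Proof.* By (2), $V_k-Q_k=D_k-B_{k-1}$. For any $t>0$, we therefore have
$$\sum_{k=u+1}^m t^{m-k}(V_k-Q_k)=D_m-t^{m-u-1}B_u+\sum_{u<k<m}t^{m-k-1}(tD_k-B_k).$$
Take $t=1$ for the first claim and $t=\lambda$ for the second. ∎

**Lemma 2.** *On every $\ell$-window, $S_u^m[V-U_u]\ge-Y_\ell$.*

*Proof.* We use induction on $u$. The case $u=0$ follows from (5). Let $u\ge1$, and let $a$ be in the support of $\pi_u(\cdot|s)$, so that $B_u(s,a)\le\kappa$. Put $\theta=(R+\gamma PU_{u-1})(s,a)$. By Lemma 1, at $(s,a)$,
$$S_u^m[V-\theta]\ge-\kappa+\gamma P\,S_{u-1}^{m-1}[V-U_{u-1}]+S_u^m[\epsilon]\ge-\kappa-\gamma Y_\ell-e_\ell=-Y_\ell.$$
Averaging over $a\sim\pi_u(\cdot|s)$ replaces $\theta$ by $U_u(s)$. ∎

We next prove the reverse inequalities
$$W_u^m[V-U_m]\le Y_\ell,\qquad S_u^m[V-U_m]\le3Y_\ell.\tag{7}$$
The following lemma handles the clipping.

**Lemma 3.** *Fix $m\ge1$ and $\ell$, and suppose that (7) holds on all $\ell$-windows ending before $m$. Let $Y_\ell\le Z\le c/4$, let $D_m(s,a)\le\kappa$, and let $\theta\in\mathbb R$. Suppose that*
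$$W_u^m[Q(s,a)-\theta]\le Z-\kappa$$
*on every $\ell$-window ending at $m$. Then, on every such window,*
$$W_u^m[V(s)-\theta]\le Z,\qquad S_u^m[V(s)-\theta]\le3Z.$$

*Proof.* Fix the window $(u,m)$, and abbreviate $W_i=W_i^m[V(s)-\theta]$ and $S_i=S_i^m[V(s)-\theta]$.

**Case 1: $W_i>-Z$ for all $u<i<m$.** Suppose that some time strictly between $u$ and $m$ is saturated, and let $i$ be the last one. Lemma 1 on $(i,m)$ gives
$$W_i\le(Z-\kappa)+\kappa-c/2\le-Z,$$
a contradiction. So there is no such time, and Lemma 1 gives $W_u\le Z$. By (6), $S_u\le w_{u+1}Z+(w_{u+1}-1)Z\le3Z$.

**Case 2: $W_i\le-Z$ for some $u<i<m$.** Let $j$ minimize $W_i$ over $u<i<m$. By (6) on $(j,m)$,
$$S_j\le w_{j+1}W_j-(w_{j+1}-1)W_j=W_j\le-Z.$$
Lemma 2 then shows that
$$(m-j)\big(U_j(s)-\theta\big)=S_j-S_j^m[V-U_j](s)\le-Z+Y_\ell\le0.$$
Thus $\theta\ge U_j(s)$. Applying (7) on the earlier window $(u,j)$, we obtain
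$$W_u\le W_j+\lambda^{m-j}Y_\ell\le0,\qquad S_u\le S_j+3Y_\ell\le3Z.\qquad∎$$

**Lemma 4.** *If $c\ge4Y_\ell$, then (7) holds on every $\ell$-window.*

*Proof.* We use induction on $m$. Let $a$ be in the support of $\pi_m(\cdot|s)$, and put $\theta=(R+\gamma PU_{m-1})(s,a)$. At $(s,a)$,
$$W_u^m[Q-\theta]=\gamma P\,W_{u-1}^{m-1}[V-U_{m-1}]+W_u^m[\epsilon]\le\gamma Y_\ell+e_\ell=Y_\ell-\kappa.$$
For $u\ge1$, this uses the induction hypothesis. For $u=0$, we first drop the term with $k=0$, which is nonpositive by (5). The remaining sum is either empty or covered by the hypothesis.

Now apply Lemma 3 with $Z=Y_\ell$, and average over $a\sim\pi_m(\cdot|s)$. ∎

**Lemma 5.** *Let $Z=Y_n+6HY_1$. If $c\ge4Z$, then $S_u^m[V-V^{\pi_m}]\le3Z$ on every $n$-window.*

*Proof.* Lemma 4 applies for every $\ell\le n$. We first show that
$$V_j-V_m\le6Y_1\quad\text{on every $n$-window }(j,m).\tag{8}$$
For $j=0$, this follows from (5). For $j\ge1$, Lemmas 2 and 4 with $\ell=1$ give $V_m\ge U_{m-1}-Y_1$ and $V_j\le U_j+Y_1$. If $\ell=m-1-j$ is positive, the same lemmas on $(j,m-1)$ give
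$$U_j-U_{m-1}\le4Y_\ell/\ell\le4Y_1,$$
because $e_\ell\le\ell e_1$. If $j=m-1$, this difference is zero. This proves (8).

By the convex combination property, (8) implies $\sum_{k=u+1}^m\lambda^{m-k}(V_{k-1}-V_k)\le6Y_1$ on every $n$-window.

Fix $m$ and let $\Theta_i=(\mathcal T_{\pi_m})^iU_m$. We claim that $W_u^m[V-\Theta_i]\le Z$ and $S_u^m[V-\Theta_i]\le3Z$ on all $n$-windows ending at $m$. For $i=0$, this follows from Lemma 4. Assume it for $i$, let $a$ be in the support of $\pi_m(\cdot|s)$, and put $\theta=(R+\gamma P\Theta_i)(s,a)$. Then
$$W_u^m[Q(s,a)-\theta]\le\gamma Z+6Y_1+e_n=Z-\kappa.$$
Lemma 3 and averaging over $a$ give the claim for $i+1$. Finally, $\Theta_i\to V^{\pi_m}$ as $i\to\infty$. ∎

**Lemma 6.** *For $0\le u\le m\le K$, we have $S_u^m[V^*-V]\le\Gamma+Y_n\lceil(m-u)/n\rceil$.*

*Proof.* We use induction on $m$; the case $u=m$ is trivial. Let $t=\lceil(m-u)/n\rceil$, and let $a$ be optimal at $s$. Lemma 1 gives, at $(s,a)$,
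$$S_u^m[V^*-V]\le b+te_n+\gamma P\,S_{u-1}^{m-1}[V^*-V].$$
If $u=0$, the last sum includes the term $V^*-V_0\le2\bar V+M\le3H\bar V$. The rest of that sum is covered by the induction hypothesis. The right-hand side is therefore at most
$$b+3H\bar V+te_n+\gamma(\Gamma+tY_n)\le\Gamma+tY_n.\qquad∎$$

### A.3 Proof of the Theorem

In both cases of the theorem, (5) and Lemmas 4 and 5 give, on every $n$-window,
$$S_u^m[V]\le(m-u)V^{\nu_m}+3Y.\tag{9}$$

**Average loss.** For $m<n$, take $u=0$ in (9). Lemma 6 gives $V^*-V^{\nu_m}\le(\Gamma+4Y)/m$. These terms sum to at most $(1+\log n)(\Gamma+4Y)$.

If $K\ge n$, take $u=m-n$ for the remaining terms and exchange the order of summation:
$$\sum_{m=n}^K(V^*-V^{\nu_m})\le\frac{3YK}{n}+\frac1n\sum_{j=0}^{n-1}S_j^{K-n+1+j}[V^*-V]\le\frac{4YK}{n}+\Gamma.$$
The last step uses Lemma 6 and $\lceil(K-n+1)/n\rceil\le K/n$. This proves (3).

**Last iterate.** Lemma 2 and (9) give $nU_{m-n}\le nV^{\nu_m}+4Y$. Lemmas 2 and 4 give $nU_{t-n}\le nU_t+4Y$ for $t\ge n$. Together with (7) and (9), these show that
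$$S_{m-(i+1)n}^{m-in}[V]\le nV^{\nu_m}+(4i+3)Y\qquad(0\le i<J).$$
Summing over $i$ and using Lemma 6 yields
$$JnV^*-\Gamma-JY\le JnV^{\nu_m}+J(2J+1)Y,$$
which is (4). ∎

## B UPPER BOUNDS IN THEOREMS 2 AND 3

Let $\varphi(z)=H\psi(z/H)$, where $\psi$ either has order $p>1$ or equals $\min(u,1)$. In the latter case set $p=\infty$, and read the exponents below as their limits. Put
$$\xi=x^2\iota,\qquad n=\big\lfloor a_1\,\xi^{-(p-1)/(p+1)}\big\rfloor,$$
where the constant $a_1=a_1(\psi)\in(0,1]$ is chosen below. If $a_0$ is small enough in terms of $a_1$ and $p$, the hypothesis ensures that $\xi\le1$, $x\le1/5$ and $H^2\le n\le x^{-2}$.

**Size of the iterates.** We claim that $\|V_k\|\le3H$ and $\|\epsilon_{k+1}\|\le5x$ for all $k$. Initially $\|V_0\|\le\alpha\log N\le1$. If $\|V_k\|\le3H$, then $\|y_k\|\le5H$, and so $\|\epsilon_{k+1}\|\le5x\le1$.

Since $-D_k\le-\varphi(D_k)\le0$ and $\mathbb L^\alpha(-D_k)=0$, we have $0\le\mathbb L^\alpha(-\varphi(D_k))\le\alpha\log N\le1$. The map $\mathbb L^\alpha$ is nonexpansive, so $\|V_{k+1}\|\le3+3\gamma H=3H$. This proves the claim.

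**Size of the error sums.** Divide time into blocks of length $K_0=\lceil H^2x^{-3}\rceil$, and consider one block. Apply the Azuma–Hoeffding inequality, with a union bound over the at most $NK_0n$ choices of a coordinate and a window. With probability at least $1-x^2$,
$$e_n\le5x\sqrt{2n\log(2NK_0n/x^2)}\lesssim\sqrt{n\xi}.$$

Take $\kappa=3\alpha\iota\le3x$, and condition each $\pi_k$ on $\{D_k\le\kappa\}$. This changes its value by at most $2H^2Ne^{-3\iota}\le2x^3$, and has no effect if $\alpha=0$. Since $H\le\sqrt n$, on the event above we have
$$Y=Y_n+6HY_1\le C_1H\sqrt{n\xi}$$
for a universal constant $C_1$. This is the only use of $n\ge H^2$, and case (i) of Theorem 1 does not need it.

**The condition on the penalty.** Put $\theta=8C_1\sqrt{n\xi}$ and $c=\theta H/2$, so that $c\ge4Y$. We have $\theta\le8C_1\sqrt{a_1}\,\xi^{1/(p+1)}$, which is at most one for small $a_1$.

For finite $p$, there is a constant $A$ with $u-\psi(u)\le Au^p$ on $[0,1]$. For small $a_1$,
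$$2nA\theta^{p-1}\le2Aa_1\big(8C_1\sqrt{a_1}\big)^{p-1}\le1.$$
Hence $\psi(u)\ge\lambda u$ on $[0,\theta]$. For $p=\infty$, this inequality is immediate. By monotonicity, $\varphi(z)\ge\lambda\min(z,\theta H)\ge\min(\lambda z,c)$, so (2) holds with $B_k=\varphi(D_k)$.

**Conclusion.** Apply Theorem 1(ii) to the block, with $\Gamma\lesssim H^3$ and $Y\le H$. Outside the good event, the normalized loss is at most $2$. The expected normalized loss, averaged over the block, is therefore at most a constant times
$$\sqrt{\xi/n}+x^3\log(e/x)+x^2\lesssim\xi^{p/(p+1)}.$$
This holds for every block, which proves both upper bounds. ∎

For the last-iterate statement in Section 4.2, let $p=\infty$ and $k\ge K_0$. Apply (4), with $J=\lceil H\rceil$, to the $K_0$ steps ending at $k$. This gives $\mathbb E\|V^*-V^{\pi_k}\|/H\lesssim Hx^2\iota$.

## C LOWER BOUNDS IN THEOREMS 2 AND 3

### C.1 A State with Two Actions

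Let $z=\Psi(s,a_1)-\Psi(s,a_2)$ at a state with two actions. Define $\Lambda(z)=\alpha\log(1+e^{z/\alpha})$, with $\Lambda(z)=z^+$ when $\alpha=0$. Then $D(s,a_2)=\Lambda(z)$, $D(s,a_1)=\Lambda(-z)$ and $\Lambda(z)-\Lambda(-z)=z$. The penalty contributes
$$F(z)=\varphi(\Lambda(z))-\varphi(\Lambda(-z))$$
to the next value of $z$. With $d=\mathrm{Id}-\varphi$, put
$$d_F(z)=z-F(z)=d(\Lambda(z))-d(\Lambda(-z)).$$
For admissible $\varphi$, both $F$ and $d_F$ are odd, continuous and nondecreasing. In particular, $F(z)\le z^+$.

### C.2 Lemmas

**Lemma 7.** *Let $\rho\in[0,1)$, $h=1/(1-\rho)$ and $\sigma>0$. Let $n\ge64h^2$ be an integer, put $\mu=\sigma/\sqrt n$ and $\omega=\sigma h\sqrt n$, and assume that $d_F(\omega/8)\ge16h\mu$.*

*Let $X_k$ be deterministic numbers in $[0,\mu]$ for $k\le k_0$, and independent $\pm\sigma$-valued variables with mean $\mu$ for $k>k_0$. Define*
$$q_k=\rho q_{k-1}+X_k,\qquad z_k=F(z_{k-1})+q_k,\qquad q_0=z_0=0.$$
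*Then $\Pr(z_{t+n}\le0)\ge c_0:=1/(6\cdot48^2)$ for every $t\ge k_0$.*

*Proof.* **Step 1: $z_t$ is often small.** We use the queueing argument of Kingman (1964). Monotonicity of $F$ and $d_F$ gives $F(z)\le\max(z,\omega/8)-16h\mu$. Hence $v_k=(z_k-\omega/8)^+$ satisfies $v_k\le(v_{k-1}+q_k-16h\mu)^+$. Setting $X_k=0$ for $k\le0$, we obtain
$$v_t\le\max_{0\le u\le t}\sum_{k=u+1}^t(q_k-16h\mu)\le\sum_{j\ge0}\rho^j\max_{0\le u\le t}\sum_{k=u+1}^t(X_{k-j}-16\mu).$$

Hoeffding's lemma gives $\mathbb E\exp\big(16\mu(X_k-16\mu)/\sigma^2\big)\le1$. Apply the maximal inequality for nonnegative supermartingales, summing backward from $t$. Each maximum on the right then exceeds $r$ with probability at most $\exp(-16\mu r/\sigma^2)$. Thus $\mathbb Ev_t\le h\sigma^2/(16\mu)=\omega/16$, and Markov's inequality gives $\Pr(z_t\le\omega/4)\ge1/2$.

**Step 2: fair signs push $z$ below zero.** Condition on a history with $z_t\le\omega/4$. Let $\Pr_0$ be the law under which the next $n$ signs are fair. We have
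$$\sum_{k=t+1}^{t+n}q_k=q_t\sum_{i=1}^n\rho^i+h\sum_{i=1}^n(1-\rho^i)X_{t+n+1-i}.$$
The first term is at most $\sigma h^2\le\omega/8$. Under $\Pr_0$, the second is a Rademacher sum with variance at least $\sigma^2h^2(n-2h)\ge\omega^2/2$.

A Rademacher sum $\zeta$ with variance $v$ has $\mathbb E\zeta^4\le3v^2$. The Paley–Zygmund inequality and symmetry therefore give
$$\Pr\big(\zeta\le-\sqrt{v/2}\big)\ge1/24.\tag{10}$$
So with $\Pr_0$-probability at least $1/24$, we have $z_t^++\sum_{k=t+1}^{t+n}q_k<0$.

Let $\tau$ be the first $k>t$ at which both $z_k\le0$ and $q_k\le0$. For $t<k<\tau$, we have $z_k^+\le z_{k-1}^++q_k$. Indeed, if $z_k>0$ this follows from $F(z)\le z^+$, and otherwise $q_k>0$. On the event just found, it follows that $\tau\le t+n$.

The recursion is monotone in $(q,z)$. After $\tau$, the process thus lies below the one restarted from $(0,0)$ with the same signs. The restarted process is symmetric under $\Pr_0$, because $F$ is odd. Hence $\Pr_0(z_{t+n}\le0)\ge1/48$.

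**Step 3: change of measure.** Under the true law of the $n$ signs, the likelihood ratio $d\Pr_0/d\Pr$ has second moment $(1-\mu^2/\sigma^2)^{-n}=(1-1/n)^{-n}\le3$. By the Cauchy–Schwarz inequality, the true conditional probability of $\{z_{t+n}\le0\}$ is at least $1/(3\cdot48^2)$. Step 1 completes the proof. ∎

Our MDPs are built from two components.

* A *loop with reward $r$* is a state with two actions $a_1,a_2$. Both return to that state, with rewards $r$ and $0$ respectively.
* A *fork with reward $r$* is a state with two actions of reward zero. They lead to single-action absorbing states with rewards $r$ and $0$ respectively.

The function $g$ has no effect on $z$ in either component. In a loop the successor term cancels, and at a single-action state $D=0$.

**Lemma 8.** *Let $\varphi\ne\mathrm{Id}$ be admissible and let $\alpha\ge0$. There is $z^\circ$ with $d_F(z^\circ)=\gamma H$ such that, for both $h\in\{1,H\}$ and all $\theta\in(0,1]$,*
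$$\mathcal E(\varphi,\alpha)\gtrsim\min\Big\{\frac xh,\ \frac{x^2h}{\theta H},\ \frac{d_F(\theta z^\circ)}{h}\Big\}.\tag{11}$$

*Proof.* **Setting the scale.** Take a fork with reward $1$ and no errors. Its difference obeys
$$z_k^\circ=F(z_{k-1}^\circ)+\gamma H(1-\gamma^{k-1}),\qquad z_0^\circ=0,\tag{12}$$
and is nondecreasing by induction. Since $\varphi$ is bounded, or linear with slope below one, we have $d_F(z)\to\infty$. Any $z$ with $d_F(z)\ge\gamma H$ bounds the sequence, again by induction. The sequence thus has a limit $z^\circ$, with $d_F(z^\circ)=\gamma H$ and $z^\circ\ge H/2$.

Two entries of $y_{k-1}$ differ by $z_k^\circ$, so $\|y_{k-1}\|\ge z^\circ/4$ after a deterministic time. From then on, errors of size at most $4\sigma$ are permitted, where $\sigma=\eta z^\circ/16$. Note that
$$\sigma\gtrsim x,\qquad\sigma^2/z^\circ\gtrsim x^2/H.\tag{13}$$

**Choosing the gap.** We may assume that $d_F(\theta z^\circ)>0$. Let $n$ be the least integer for which $\mu=\sigma/\sqrt n$ satisfies
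$$\mu\le\min\Big\{\frac{\sigma}{8h},\ \frac{\sigma^2h}{8\theta z^\circ},\ \frac{d_F(\theta z^\circ)}{16h},\ \frac12\Big\}.$$
The first three constraints give $n\ge64h^2$, $\omega/8\ge\theta z^\circ$ and $d_F(\omega/8)\ge16h\mu$, so Lemma 7 applies. By minimality, $\mu$ is within a factor $\sqrt2$ of the displayed minimum. By (13), $\mu$ is therefore at least a constant times the right-hand side of (11).

**The hard decision.** Add a second component, with no errors before they are permitted. We take $X_k=\mu$ during that initial period.

For $h=1$, add a loop with reward $\mu$, and put the error $X_k-\mu$ on $a_1$ at time $k$. Its difference obeys $z_k=F(z_{k-1})+X_k$.

For $h=H$, add a fork with reward $\mu/\gamma\le1$, sharing the zero-reward state with the first fork. At its rewarding state $s_+$, put the error $(X_k-\mu)/\gamma$ at time $k-1$, for $k\ge2$. Then $q_k=\gamma V_{k-1}(s_+)$ obeys $q_k=\gamma q_{k-1}+X_k$, with the convention $X_1=0$. The difference at the fork obeys $z_k=F(z_{k-1})+q_k$.

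In both cases the errors are $\eta$-relative, and the MDP has at most seven state-action pairs. At the added decision state, $V^*-V^{\pi_k}=H\mu\,\pi_k(a_2)$, and $\pi_k(a_2)\ge1/2$ whenever $z_k\le0$. Lemma 7 gives $\mathcal E(\varphi,\alpha)\ge c_0\mu/2$. ∎

### C.3 Proof of Theorem 2(a) and (c)

First suppose that $\varphi\ne\mathrm{Id}$. For (c), take $h=H$ and $\theta=1$ in (11). The bound becomes $\min\{x/H,x^2,\gamma\}$, which equals $x^2$ when $x\le1/H$.

For (a), $d_F$ is linear, so $d_F(\theta z^\circ)=\theta\gamma H$. Take $h=1$ and $\theta=x/H$. The bound becomes $\gamma x$.

Now let $\varphi=\mathrm{Id}$. Then (12) gives $z_k^\circ\ge\gamma H(k-H)\ge k/2$ for $k\ge2H$, so errors of size $\eta k/4$ are permitted. Add a loop with reward $1$, and put independent fair errors $\pm\eta k/4$ on $a_1$ from that time on. The difference at the loop is $k$ plus a Rademacher sum with standard deviation of order $\eta k^{3/2}$. By (10), it is nonpositive with probability at least $1/24$ for all large $k$. Hence $\mathcal E(\mathrm{Id},\alpha)\ge1/48$, which gives both claims. ∎

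### C.4 Proof of the Lower Bounds in Theorem 3

The function $u-\psi(u)$ is nondecreasing, lies between $u-1$ and $u$, and is of order $u^p$ near zero. It is therefore within constant factors of $\min(u^p,u)$ on $(0,\infty)$. For $\varphi(z)=\beta c\,\psi(z/c)$, we have
$$d(z)=(1-\beta)z+\beta c\big(z/c-\psi(z/c)\big).$$
It follows that $d(\theta z)\gtrsim\theta^pd(z)$ for $\theta\in(0,1]$, uniformly in $\beta$, $c$ and $z$.

We transfer this inequality to $d_F$. Let $z>0$ and write $\Lambda=\Lambda(z)$. The ratio $d_F(z)/z$ is the slope of the convex function $d$ over $[\Lambda-z,\Lambda]\subset[0,\Lambda]$. Hence
$$\frac{d(\Lambda)}{\Lambda}\le\frac{d_F(z)}z\le\frac{d(2\Lambda)}{\Lambda}.$$
Also $\Lambda(\theta z)\ge\theta\Lambda(z)$, because $1+t^\theta\ge(1+t)^\theta$ for $t\ge0$. Since $d(u)/u$ is nondecreasing, we obtain, uniformly in $\alpha$,
$$d_F(\theta z)\ge\frac{z\,d(\theta\Lambda)}{\Lambda}\gtrsim\theta^p\,\frac{z\,d(2\Lambda)}{\Lambda}\ge\theta^pd_F(z).$$
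In particular, $d_F(\theta z^\circ)\gtrsim\theta^pH$.

For $p=1$, take $h=1$ and $\theta=x/H$ in (11), which gives $\mathcal E\gtrsim x$. For $p>1$, take $h=H$ and $\theta=x^{2/(p+1)}$, which gives
$$\mathcal E(\varphi,\alpha)\gtrsim\min\{x/H,\ x^{2p/(p+1)}\}.$$
With $a_0\le1$, the hypothesis implies $x^{(p-1)/(p+1)}\le1/H$, so the second term is the smaller. ∎

## D PROOF OF THEOREM 4

**Upper bound.** Set
$$n=\lceil K/L\rceil,\qquad \bar Y=H\sqrt{2n\log(2NK^3)}+6H^2,\qquad c=4\bar Y.$$
Since $\alpha=0$, we have $\kappa=0$ and $\|V_{k+1}\|\le2+\gamma\|V_k\|$. Thus $\bar V\le2H$ and $\Gamma\le4H\bar Y+6H^3$.

By the Azuma–Hoeffding inequality and a union bound, $Y_n+6HY_1\le\bar Y$ with probability at least $1-1/K$. On this event, apply Theorem 1(ii) separately to each phase. The complementary event contributes at most $2H$ to the regret. Hence
$$\mathrm{Reg}\le\frac{4\bar YK}{n}+L(2+\log n)\big(4H\bar Y+6H^3+4\bar Y\big)+2H\lesssim H^3\sqrt{LK}\log^{3/2}(NK).$$

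**Lower bound.** Here $F(z)=\beta z$ for every $\alpha$. Let $\ell=\lfloor K/L\rfloor$.

Suppose first that $1-\beta\ge\ell^{-2/3}$. Use Lemma 7 with $h=1$, $\sigma=1/2$, $k_0=0$ and $n=\lceil128\,\ell^{2/3}\rceil$. Its hypothesis holds because $(1-\beta)n\ge128$, and $n\le K/2$ when $\ell$ is large. An unchanging loop with reward $\mu$ and errors $X_k-\mu$ then gives
$$\mathrm{Reg}\ge(K-n)\,c_0H\mu/2\gtrsim HK\ell^{-1/3}\ge HL^{1/3}K^{2/3}.$$

Suppose next that $1-\beta<\ell^{-2/3}$. Use an error-free loop whose reward alternates between $+1$ and $-1$ over $L$ phases of length $\ell$, extending the last phase to time $K$. Then $z_k=\beta z_{k-1}\pm1$. Since $(1-\beta)|z_k|\le1$, each step changes $z$ by at most $2$.

Consider a positive phase and the negative phase after it. If $z\le0$ throughout the first half of the positive phase, each of those iterations loses at least $H/2$. Otherwise, the phase ends with
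$$z\ge\sum_{0\le j<\ell/2}\beta^j\ge\ell^{2/3}/4.$$
Then $z$ stays nonnegative for $\lfloor\ell^{2/3}/8\rfloor$ iterations of the negative phase, and each of those loses at least $H/2$. Summing over the $\lfloor L/2\rfloor$ pairs of phases gives
$$\mathrm{Reg}\gtrsim HL\ell^{2/3}\gtrsim HL^{1/3}K^{2/3}.\qquad∎$$
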